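\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\tv}[1]{\lVert #1\rVert_{TV}}
\newcommand{\xs}{x^{\star}}
\DeclareMathOperator{\dv}{div}

\title{On the resolution of total variation minimization\\ in compressed sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
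\maketitle

\begin{abstract}
This paper determines how small a detail in a smoothly shaded image can be if it is to survive total variation minimization. The image is a function on the two dimensional torus, and the data are $O(s\log s)$ noiseless Fourier coefficients drawn according to the inverse square law. Existing error bounds protect details of unit contrast only down to size $s^{-1/2}$, which the fully sampled low frequencies already show. We prove that on every smooth background with nondegenerate critical points, the critical exponent is $2/3$. With high probability, a disc of radius $s^{-\beta}$ is reproduced by every minimizer of the isotropic total variation if $1/2<\beta<2/3$, and is erased by every minimizer if $2/3<\beta<1$. The anisotropic total variation erases it for all $1/2<\beta<1$. The positive statement follows from a pointwise error bound which holds for all images of bounded variation. Finally, one linear correction from a second, independent set of samples resolves size $s^{-1}$, up to log factors, on every background of bounded variation. Over that class, no method can improve the corresponding error bound by more than log factors.
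\end{abstract}

\section{Introduction}

Cand\`es, Romberg and Tao \cite{CRT} showed that a signal with a sparse gradient is recovered exactly by total variation minimization from a few random Fourier coefficients. Most images contain shading, so their gradients are not sparse, and the use of the method on such images rests on stability estimates. We recall the two dimensional estimate of Poon, in the noiseless case.

\begin{theorem}[\cite{Poon}]\label{thm:poon}
Let $N$ be a power of $2$, let $x\in\bbR^{N\times N}$, and let $\sigma_s$ be the $\ell^1$ error of the best $s$-term approximation of its periodic discrete gradient. Draw $m\gtrsim s\log(N)(1+\log(\epsilon^{-1}))$ frequencies uniformly at random, and $m$ more with probabilities proportional to $\max\{1,|k|^2\}^{-1}$. With probability at least $1-\epsilon$, every minimizer $\xs$ of the isotropic total variation which matches these Fourier coefficients of $x$ satisfies
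$$
\nm{x-\xs}_2\lesssim \mathcal L\cdot \sigma_s/\sqrt s,
$$
where $\mathcal L$ is a product of log factors.
\end{theorem}

For a shaded image on a fine grid, $\sigma_s$ is comparable to the whole total variation. After rescaling to the unit square, the theorem then gives an $L^2$ error of about $s^{-1/2}$, which is optimal in the worst case up to log factors. Now, a disc of radius $r$ and unit contrast has $L^2$ norm $\sqrt\pi\,r$. The estimate therefore allows any such disc with $r\ll s^{-1/2}$ to vanish from the reconstruction. But $s^{-1/2}$ is the resolution obtained by measuring the lowest $s$ frequencies and summing the Fourier series. This leaves two questions.
\begin{enumerate}
\item For an image which is not gradient sparse, do the random high frequency samples give total variation minimization any more resolution than low pass imaging? If so, how much?
\item Does total variation minimization show all the details that can be read from these samples?
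\end{enumerate}

We answer both questions for smooth backgrounds with nondegenerate critical points. Up to factors $s^{o(1)}$, the smallest visible detail of unit contrast has the following size.
\begin{center}
\begin{tabular}{|l|c|}\hline
Low pass imaging, or anisotropic total variation minimization & $s^{-1/2}$\\
Isotropic total variation minimization & $s^{-2/3}$\\
The same, followed by a correction from independent samples & at most $s^{-1}$\\\hline
\end{tabular}
\end{center}
Since we compare length scales, we work with functions of bounded variation on the torus and not with a pixel grid. The data are noiseless throughout.

\subsection*{Related results and overview}

Stability in $\ell^2$ for total variation minimization was proved by Needell and Ward \cite{NW}, and for Fourier samples by Krahmer and Ward \cite{KW}, Poon \cite{Poon}, and Adcock, Dexter and Xu \cite{ADX}. Siegel \cite{Siegel} obtained nearly optimal $L^p$ rates for Fourier sampling of Besov classes in the continuum. These estimates use the size of the gradient and not its direction, and those of \cite{ADX} are the same for the isotropic and the anisotropic seminorm. Sharper geometric information is available for denoising \cite{CDPP,Zhang}, and for low pass data when the image is piecewise constant with horizontal and vertical edges \cite{HW}.

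The loss of faint features was observed in the early experiments on compressed sensing MRI \cite{LDP}. Localized artefacts of total variation reconstructions were produced in \cite{AAG} by perturbations tailored to the sampling pattern. In our negative results the image is fixed before the samples are drawn, and its background is a generic smooth function. We know of no earlier result which locates the threshold, or which separates the two seminorms in this way.

The threshold is stated in Theorem \ref{thm:main}, and the general pointwise bound behind it in Theorem \ref{thm:point}. The correction in Theorem \ref{thm:correct} is not a new algorithmic idea. It is the debiasing step of high dimensional statistics \cite{JM}, which was applied to total variation in \cite{Hoppe}, and similar residual estimates are used in sparse Fourier algorithms \cite{IK}. We include it to show that the exponent $2/3$ is a limitation of the minimization problem and not of the data. Section \ref{sec:explain} explains the exponents informally, and Section \ref{sec:proofs} contains the proofs.

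\section{Main results}

Let $\bbT^2=\bbR^2/\bbZ^2$, $e_k(t)=e^{2\pi i k\cdot t}$ and $\hat x(k)=\int x\,\overline{e_k}$. Images are real functions in $BV(\bbT^2)$, and $\tv{x}=|\rD x|(\bbT^2)$ is the isotropic total variation. The anisotropic total variation is $|\rD_1x|(\bbT^2)+|\rD_2x|(\bbT^2)$. The disc with centre $y$ and radius $r$ is $B(y,r)$. We fix a constant $A\geq10$, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $A$, on the two kernels fixed below, and on $u$, $\alpha$, $\beta$ where these occur.

\begin{definition}\label{def:sampling}
Let $2\le s\le N\le s^A$. An \emph{inverse square sampling set} is a random set $\Omega\subset\{k\in\bbZ^2:|k|\le N\}$ which contains $0$ and contains the pairs $\{k,-k\}$ independently, with probabilities $p_k=p_{-k}$ such that
$$
\min\{1,s/|k|^2\}\le p_k\le As/|k|^2,\qquad 0<|k|\le N.
$$
\end{definition}

Such a set contains all $k$ with $|k|\le\sqrt s$, and its expected size is of order $s\log s$. This is the law of \cite{KW,Poon} with independent selection, and it leaves room for $O(s)$ further uniformly distributed samples. Except in Theorem \ref{thm:lower}, $\Omega$ is always such a set. We write $L=\log s$ and study
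\begin{equation}\label{eq:tv}
\min_{v\in BV(\bbT^2)}\tv{v}\quad\text{subject to}\quad \hat v(k)=\hat x(k)\ \text{ for all }k\in\Omega .
\end{equation}
Minimizers exist by compactness \cite{AFP}, since $0\in\Omega$.

Fix a real even Schwartz function $\psi$ on $\bbR^2$ with $0\le\hat\psi\le1$, such that $\hat\psi=1$ on $B(0,1/2)$ and $\hat\psi=0$ outside $B(0,1)$. The image \emph{seen at resolution $\rho$} is
$$
\rS_\rho x=\sum_k\hat\psi(\rho k)\hat x(k)e_k .
$$

\subsection{The resolution threshold}

A \emph{detail of size $r$} is a function $f$ with $\tv f\le Ar$ and $\nm f_1\le Ar^2$. The main example is the indicator function of a disc of radius $r$. A \emph{Morse function} is a function $u\in C^\infty(\bbT^2)$ whose Hessian is invertible at each critical point. Morse functions form an open dense subset of $C^\infty(\bbT^2)$.

\begin{theorem}\label{thm:main}
Let $u$ be a Morse function and let $1/2<\beta<1$. There is $\eta>0$ such that the following holds for all sufficiently large $s$. Let $r=s^{-\beta}$, fix a detail $f$ of size $r$, and let $x=u+f$. Then, with probability at least $1-s^{-\eta}$:
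\begin{itemize}
\item[(i)] If $\beta<2/3$, every minimizer $\xs$ of \eqref{eq:tv} satisfies
\begin{equation}\label{eq:seen}
\nm{\rS_\rho(\xs-x)}_\infty\le s^{-\eta},\qquad\text{where }\rho=rs^{-\eta}.
\end{equation}
\item[(ii)] If $\beta>2/3$, every minimizer $\xs$ of \eqref{eq:tv} satisfies
\begin{equation}\label{eq:erased}
|\rD\xs|(B(y,2r))\le rs^{-\eta}\qquad\text{for all }y\in\bbT^2 .
\end{equation}
\item[(iii)] If the anisotropic total variation is used in \eqref{eq:tv}, every minimizer satisfies \eqref{eq:erased}, whatever the value of $\beta\in(1/2,1)$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $f$ be the indicator function of $B(y,r)$. In case (i), the reconstruction is uniformly accurate at a resolution much finer than $r$, so the disc appears with its correct position, shape and contrast. In case (ii), the Poincar\'e inequality shows that the mean deviation of $\xs$ from a constant on $B(y,2r)$ is $O(s^{-\eta})$. Thus the disc is absent. As \eqref{eq:erased} holds for all $y$, it has not been moved elsewhere either.
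\end{remark}

\subsection{A pointwise error bound for all images}

Fix an even Schwartz function $F\ge0$ on $\bbR^2$ with $\int F=1$ and $\hat F=0$ outside $B(0,1)$. Let $F_M$ be the periodization of $M^2F(M\cdot)$, and let $\rG_Mx=F_M*x$. For nonconstant $x$, put
$$
\gamma_M(x)=1-\frac{\tv{\rG_Mx}}{\tv x}\in[0,1].
$$
This is the fraction of the total variation which is lost by blurring at scale $1/M$. It is small when nearby gradients point in nearly the same direction, however large their support.

\begin{theorem}\label{thm:point}
Let $1/N\le\rho\le s^{-1/2}$. With probability at least $1-1/s$, the following holds for all nonconstant $x\in BV(\bbT^2)$, all minimizers $\xs$ of \eqref{eq:tv} and all $1\le M\le\sqrt s$:
\begin{equation}\label{eq:point}
\nm{\rS_\rho(\xs-x)}_\infty\lesssim \frac{L\,\tv x}{\rho\sqrt s}\,\Big(\gamma_M(x)+M^2\rho^2+\frac1s\Big)^{1/4}.
\end{equation}
\end{theorem}

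\begin{remark}
Without its last factor, \eqref{eq:point} is what an $L^2$ estimate such as Theorem \ref{thm:poon} gives. If $x$ is a disc of radius $r\in[1/N,s^{-1/2}]$ on a constant background, then already this weaker bound is $O(L/\sqrt s)$ at $\rho=r$. So the disc in Theorem \ref{thm:main}(ii) would be seen if the shading were removed.
\end{remark}

\begin{corollary}\label{cor:alpha}
Let $0<\alpha\le2$, and let $u\in BV(\bbT^2)$ satisfy $\tv u-\tv{\rG_Mu}=O(M^{-\alpha})$. If
$$
\frac12<\beta<\frac{\alpha+2}{\alpha+4},
$$
then there is $\eta>0$ such that for large $s$, with probability at least $1-1/s$, \eqref{eq:seen} holds for every detail $f$ of size $r=s^{-\beta}$ and every minimizer of \eqref{eq:tv} with $x=u+f$.

One may take $\alpha=2$ if $u\in C^3$, or if $u$ is piecewise constant with finitely many disjoint smooth closed edges. For a sum of two such functions one may take any $\alpha<1$, and hence any $\beta\in(1/2,3/5)$.
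\end{corollary}

\subsection{The resolution contained in the data}

\begin{theorem}\label{thm:correct}
Let $1/N\le\rho\le s^{-1/2}$ and fix $x\in BV(\bbT^2)$. Let $\xs$ be a minimizer of \eqref{eq:tv}, and let $\Omega'$ be a copy of $\Omega$ which is independent of $(\Omega,\xs)$. Put $p_0=1$ and
$$
\tilde x=\xs+\sum_{k\in\Omega'}p_k^{-1}\big(\hat x(k)-\widehat{\xs}(k)\big)e_k .
$$
Then, with probability $1-O(1/s)$,
$$
\nm{\rS_\rho(\tilde x-x)}_\infty\lesssim\frac{L^{5/2}\,\tv x}{\rho\,s}.
$$
\end{theorem}

In particular, $\tilde x$ satisfies \eqref{eq:seen}, for some $\eta>0$, for every $\beta\in(1/2,1)$ and every background $u\in BV(\bbT^2)$. The last theorem shows that the bound of Theorem \ref{thm:correct} is optimal up to log factors, and that no single sampling set can provide it for all images at once.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that the following hold for all integers $m\geq1$ and all $\rho\le c\,m^{-1/2}$.
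\begin{itemize}
\item[(i)] For every $\Omega\subset\bbZ^2$ with $|\Omega|\le m$, there is a nonconstant image $x$ with $\hat x=0$ on $\Omega$ and $\nm{\rS_\rho x}_\infty\ge c\tv x/(\rho\sqrt m)$.
\item[(ii)] For every random $\Omega\subset\bbZ^2$ with $|\Omega|\le m$, and every measurable reconstruction $\tilde x$ from $(\hat x(k))_{k\in\Omega}$, there is a fixed nonconstant image $x$ with $\bbE\nm{\rS_\rho(\tilde x-x)}_\infty\ge c\tv x/(\rho m)$.
\end{itemize}
\end{theorem}

\section{Explanation of the results}\label{sec:explain}

This section is heuristic, ignores log factors, and is not used in the proofs.

\subsection{How shading hides a detail}

Keeping a disc of radius $r$ costs about $r$ in total variation. The data see the gradient of the disc through about $s$ coefficients of size $r$, at frequencies of order $1/r$. The same coefficients can be produced by a ripple $w$ which is spread over the image and has slope $r\sqrt s$. The disc is erased if adding this ripple to $u$ costs less than $r$.

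The anisotropic total variation is linear under small perturbations in a region where both partial derivatives of $u$ are nonzero. There the ripple is free as soon as $r\sqrt s\ll1$. This gives the exponent $1/2$.

\subsection{The role of isotropy}

The isotropic total variation charges a small ripple for the square of its derivative along the level lines of $u$. A wave $e_k$ is therefore cheap only where $\nabla u$ is nearly parallel to $k$. Confine each wave to the strip, of area about $\theta$, on which the angle between the two is at most $\theta$. Its amplitude must grow by $1/\theta$, and each point meets $\theta s$ waves. So the squared slope of the ripple is $r^2s/\theta$, and its cost is $\theta^2$ times this. We need
$$
r^2s/\theta\ll1\qquad\text{and}\qquad r^2s\,\theta\ll r .
$$
These are compatible precisely when $r\ll s^{-2/3}$. The critical angle is $\theta=\sqrt r$, the parabolic scaling familiar from curvelets \cite{CD}.

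Theorem \ref{thm:point} shows that there is no better hiding place. The low frequencies determine the blurred gradient of $\xs$. Since $\tv\xs\le\tv x$, the gradient of $\xs$ must be nearly parallel to this blurred gradient. At each point, aliasing from the other directions can then do little harm.

\section{Proofs}\label{sec:proofs}

We use three standard facts. First, let $X_i$ be independent, with $|X_i|\le b$ and total variance $v$. By Bernstein's inequality, outside an event of probability $s^{-C}$,
\begin{equation}\label{eq:bern}
\Big|\sum_i(X_i-\bbE X_i)\Big|\lesssim\sqrt{vL}+bL,\qquad\text{and}\qquad \sum_iX_i\lesssim\sum_i\bbE X_i+bL\quad\text{if all }X_i\ge0 .
\end{equation}
Here $C$ can be any fixed number, so union bounds over $s^{O(1)}$ events are allowed. In sums over frequencies, the terms $k$ and $-k$ are counted as one variable. Second, the supremum of a real trigonometric polynomial of degree $K$ is at most twice its maximum modulus on a grid of $O(K^2)$ points. Third, for a unit vector $\tau$ and $R,b\ge1$, a comparison of areas gives
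\begin{equation}\label{eq:count}
\#\{k\in\bbZ^2:|k|\le R,\ |k\cdot\tau|\le b\}\lesssim Rb .
\end{equation}
We write $a^\perp$ for the rotation of $a\in\bbR^2$ by a right angle. Since $F$ is even, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\nm{\rG_Mg-g}_\infty\lesssim M^{-2}\nm g_{C^2}.
\end{equation}

\subsection{Proofs of Theorem \ref{thm:point}, Corollary \ref{cor:alpha} and Theorem \ref{thm:main}(i)}

Let $\delta_k$ be the indicator of $k\in\Omega$, and define the real even polynomial
$$
\Xi=\sum_{\sqrt s<|k|\le1/\rho}\xi_ke_k,\qquad \xi_k=(1-\delta_k/p_k)\hat\psi(\rho k).
$$
If $\hat h=0$ on $\Omega$, then $\rS_\rho h=\Xi*h$. The $\xi_k$ are centred, and both $|\xi_k|$ and $\bbE\xi_k^2$ are at most $|k|^2/s$. The field $\zeta_0=\sum_k\xi_k\,k\,e_k/(2\pi i|k|^2)$ has divergence $\Xi$. We first show that it can be made small in any one direction by adding a divergence free field. Let $\mathcal N$ be a set of $\lceil s\rceil$ equally spaced unit vectors.

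\begin{lemma}\label{lem:fields}
With probability at least $1-1/s$, for all $n\in\mathcal N$ and all powers of two $\theta\in[s^{-1/2},1]$, there is a real trigonometric polynomial $\varphi_n$ (depending also on $\theta$) such that $\zeta_n=\zeta_0+\nabla^\perp\varphi_n$ satisfies
$$
\nm{\zeta_n\cdot n^\perp}_\infty\lesssim W,\qquad\nm{\zeta_n\cdot n}_\infty\lesssim\theta W,\qquad\nm{\varphi_n}_\infty\lesssim\rho W,\qquad\text{where } W=\frac{L}{\rho\sqrt{s\theta}} .
$$
\end{lemma}

\begin{proof}
Put $\tau=n^\perp$ and
$$
q(k)=\theta^2(k\cdot n)^2+(k\cdot\tau)^2,\qquad a(k)=\frac{\theta^2(k\cdot n)\,n+(k\cdot\tau)\,\tau}{q(k)} .
$$
Since $a(k)\cdot k=1$, we have $a(k)=k/|k|^2+(a(k)\cdot k^\perp)k^\perp/|k|^2$. Hence the real polynomials
$$
\zeta_n=\sum_k\frac{\xi_k\,a(k)}{2\pi i}e_k,\qquad\varphi_n=\sum_k\frac{\xi_k\,a(k)\cdot k^\perp}{(2\pi i)^2|k|^2}e_k
$$
satisfy $\zeta_n=\zeta_0+\nabla^\perp\varphi_n$. Moreover,
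$$
|a\cdot\tau|\le q^{-1/2},\qquad|a\cdot n|\le\theta q^{-1/2},\qquad q(k)\ge\max\{\theta^2|k|^2,(k\cdot\tau)^2\}.
$$
For $R\ge\sqrt s$ we have $\theta R\ge1$, so \eqref{eq:count} with $b=2^j\theta R$ yields
$$
\sum_{R<|k|\le2R}\frac1{q(k)}\lesssim\sum_{j\ge0}\frac{2^j\theta R^2}{4^j\theta^2R^2}\lesssim\frac1\theta .
$$
Fix $t$ and sum over dyadic $R$. The variance of $\zeta_n(t)\cdot\tau$ is $\lesssim\sum_k|k|^2/(sq(k))\lesssim1/(\rho^2s\theta)$, and its summands are $\lesssim1/(\rho s\theta)$. The same bounds hold for $\theta^{-1}\zeta_n(t)\cdot n$. The variance of $\varphi_n(t)$ is $\lesssim\sum_k1/(sq(k))\lesssim L/(s\theta)$, and its summands are $\lesssim1/(s\theta)$. As $s\theta\ge1$, the lemma follows from \eqref{eq:bern} and a union bound over $n$, $\theta$ and a grid of values of $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:point}]
Assume the event of Lemma \ref{lem:fields}. Write $\gamma=\gamma_M(x)$ and $h=\xs-x$. The number $(\gamma+M^2\rho^2+1/s)^{1/2}$ lies in $[s^{-1/2},\sqrt3]$, so we can choose an admissible $\theta$ comparable to it.

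\textbf{Step I: both gradients follow one direction field.} For $z\in\bbT^2$, let $n(z)$ be the first element of $\mathcal N$ which maximizes $n\cdot\nabla\rG_Mx(z)$. Then $n(z)\cdot\nabla\rG_Mx(z)\ge(1-Cs^{-2})|\nabla\rG_Mx(z)|$. Let $v$ be either $x$ or $\xs$, and write $\rD v=\sigma|\rD v|$ with $|\sigma|=1$. We have $\tv v\le\tv x$, and $\rG_Mv=\rG_Mx$ because $M\le\sqrt s$. Therefore
\begin{align*}
\iint F_M(t-z)\big(1-n(z)\cdot\sigma(t)\big)\dd|\rD v|(t)\dd z
&=\tv v-\int n\cdot\nabla\rG_Mx\\
&\le(\gamma+Cs^{-2})\tv x\lesssim\theta^2\tv x .
\end{align*}
(The left hand side is an averaged form of De Giorgi's excess, see \cite{Giusti}.) For unit vectors, $(n^\perp\cdot\sigma)^2\le2(1-n\cdot\sigma)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tilt}
\iint F_M(t-z)\,|n(z)^\perp\cdot\sigma(t)|\dd|\rD v|(t)\dd z\lesssim\theta\tv x .
\end{equation}

\textbf{Step II: gluing the fields.} Fix $y\in\bbT^2$ and define the smooth field
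$$
\zeta(t)=\zeta_0(t-y)+\nabla^\perp_t\int F_M(t-z)\,\varphi_{n(z)}(t-y)\dd z .
$$
Its divergence is $\Xi(\cdot-y)$, so $\rS_\rho h(y)=-\int\zeta\cdot\mathrm d\rD h$. Since $\int F_M=1$ and $\nm{\nabla F_M}_1\lesssim M$, the product rule gives
$$
\zeta(t)=\int F_M(t-z)\,\zeta_{n(z)}(t-y)\dd z+O(M\rho W).
$$
Split $\zeta_{n(z)}$ into its components along $n(z)$ and $n(z)^\perp$. By Lemma \ref{lem:fields}, \eqref{eq:tilt} and $M\rho\lesssim\theta$, we get $|\int\zeta\cdot\mathrm d\rD v|\lesssim\theta W\tv x$ for both $v=x$ and $v=\xs$. Hence
$$
|\rS_\rho h(y)|\lesssim\theta W\tv x=\frac{L\sqrt\theta}{\rho\sqrt s}\tv x,
$$
which is \eqref{eq:point}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alpha} and Theorem \ref{thm:main}(i)]
We may assume that $x$ is nonconstant, since otherwise $\xs=x$. We have $\tv x\lesssim1$ and
$$
\gamma_M(x)\tv x\le\tv u-\tv{\rG_Mu}+2\tv f\lesssim M^{-\alpha}+r .
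$$
Take $M=r^{-2/(\alpha+2)}$, which is at most $\sqrt s$ by the assumption on $\beta$. Let $\rho=rs^{-\eta}$ with $0<\eta\le1-\beta$. Each of $M^{-\alpha}$, $r$, $M^2\rho^2$ and $1/s$ is at most $r^{2\alpha/(\alpha+2)}$. So \eqref{eq:point} gives
$$
\nm{\rS_\rho(\xs-x)}_\infty\lesssim L\,s^{\eta-\frac12+\beta\frac{\alpha+4}{2(\alpha+2)}},
$$
and \eqref{eq:seen} follows for small $\eta$ and large $s$.

It remains to check the examples. If $u_0\in C^3$, then $\tv{u_0-\rG_Mu_0}\lesssim M^{-2}$ by \eqref{eq:taylor}. This also proves Theorem \ref{thm:main}(i). If $u_1$ is piecewise constant with disjoint smooth closed edges, extend the direction of $\rD u_1$ to a smooth field $g$ with $|g|\le1$. Then
$$
\tv{\rG_Mu_1}\ge\int\rG_Mg\cdot\mathrm d\rD u_1\ge\tv{u_1}-O(M^{-2}).
$$
For $u_0+u_1$, apply $|a+b|\ge|a|+|b|-2\min\{|a|,|b|\}$ with $a=\nabla\rG_Mu_0$ and $b=\nabla\rG_Mu_1$. Here $a$ is bounded, and for $\alpha<1$ we have $b=O(M^{-2})$ at distance more than $M^{-\alpha}$ from the edges. So $\int\min\{|a|,|b|\}\lesssim M^{-\alpha}$.
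\end{proof}

\subsection{A cheap competitor forces erasure}

The next lemma reduces parts (ii) and (iii) of Theorem \ref{thm:main} to the construction of one feasible function. It holds, with the same proof, for either total variation.

\begin{lemma}\label{lem:erase}
Let $u\in C^3$, let $f$ be a detail of size $r$, and let $2\le\lambda\le\min\{rs,r^{-1/3}\}$. Suppose that some $v$ which is feasible for $x=u+f$ has $\tv v\le\tv u+O(r/\lambda)$. Then every minimizer satisfies $|\rD\xs|(B(y,2r))\lesssim r/\lambda$ for all $y$.
\end{lemma}

\begin{proof}
Let $M=(\lambda/r)^{1/2}$. Then $M\le\sqrt s$, $2r\le1/M$, and $\tv{\rG_Mf}\lesssim M\nm f_1\lesssim r/\lambda$. As $\rG_M\xs=\rG_Mx$, the function $E=F_M*|\rD\xs|-|\nabla\rG_Mx|$ is nonnegative. By minimality and \eqref{eq:taylor},
$$
\int E=\tv\xs-\tv{\rG_Mx}\le O(r/\lambda)+\tv{u-\rG_Mu}+\tv{\rG_Mf}\lesssim r/\lambda .
$$
Fix $R$ such that $\int_{B(0,R)}F\ge1/2$. Then
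$$
\tfrac12|\rD\xs|(B(y,1/M))\le\int_{B(y,(R+1)/M)}F_M*|\rD\xs|\le\int E+O(M^{-2})\nm{\nabla u}_\infty+\tv{\rG_Mf}\lesssim r/\lambda .\qedhere
$$
\end{proof}

In both constructions, $\lambda=s^\kappa$ for a small fixed $\kappa>0$, and $s$ is large. We put
$$
K=\frac1{\lambda r},\qquad H=\{k\in\bbZ^2:K/4\le|k|\le N\},\qquad f_0=\rS_{\lambda r}f,\qquad g_k=\hat f(k)-\hat f_0(k).
$$
Then $\tv{f_0}\lesssim K\nm f_1\lesssim r/\lambda$. Also $g_k=0$ for $|k|\le K/2$, and $|g_k|\lesssim r/|k|$ for all $k\neq0$. For any real smooth $w$, the function
$$
v=u+f_0+w+\sum_{l\in\Omega}(g_l-\hat w(l))e_l
$$
is real and feasible. It is therefore enough to find, with probability $1-O(1/\lambda)$, a function $w$ such that
\begin{equation}\label{eq:goal}
\tv{u+w}-\tv u\lesssim r/\lambda\qquad\text{and}\qquad N\sum_{l\in\Omega}|g_l-\hat w(l)|\lesssim r/\lambda .
\end{equation}
Lemma \ref{lem:erase} then gives \eqref{eq:erased} with $\eta=\kappa/2$.

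The function $w$ will be a sum with random signs. Fix $\nu\ge2$ such that $\lambda^{-4\nu}\le s^{-2}$, and write $\nm{\cdot}_{(\nu)}$ for the $L^\nu$ norm with respect to these signs. Let $\varepsilon_k=\varepsilon_{-k}$ be uniform signs, independent for distinct pairs, and let the variables $Z_k$ be independent of them. The inequalities of Khintchine and Minkowski give
\begin{equation}\label{eq:khin}
\Big\lVert\sum_k\varepsilon_kZ_k\Big\rVert_{(\nu)}\lesssim\Big(\sum_k\nm{Z_k}_{(\nu)}^2\Big)^{1/2}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(ii)}

The wave packets of Section \ref{sec:explain} interfere with each other, so matching the data requires an iteration. To have fresh randomness at each step, we realize $\Omega$ as a random subset of a larger set. This is in the spirit of the golfing scheme of Gross \cite{Gross}, although here it builds a competitor and not a dual certificate.

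Since $2/3<\beta<1$, we can choose $\kappa$ such that
\begin{equation}\label{eq:lambda}
sr^{3/2}\le\lambda^{-10}\qquad\text{and}\qquad\lambda\le rs .
\end{equation}
In particular $r^{1/2}\le\lambda^{-10}$ and $r\lambda^{-3}\ge s^{-2}$. On $H$ we have $p_k\lesssim s\lambda^2r^2\le\lambda^{-8}r^{1/2}$. Fix an integer $J$, depending only on $A$ and $\kappa$, such that $N^3\lambda^{-J/2}\le s^{-2}$. Let $\Gamma\subset H$ contain the pairs $\{k,-k\}$ independently with probabilities $2^Jp_k\le1$. Independently of $\Gamma$, draw independent uniform signs $\varepsilon_{j,k}=\varepsilon_{j,-k}$ for $1\le j\le J$. We may assume that
\begin{equation}\label{eq:thin}
\Omega\cap H=\{k\in\Gamma:\varepsilon_{1,k}=\dots=\varepsilon_{J,k}=1\},
\end{equation}
because this set has the correct distribution.

\medskip
\textbf{Step I: windows.} Away from the finitely many critical points of $u$, put $\sigma=\nabla u/|\nabla u|$ and $\tau=\sigma^\perp$. By nondegeneracy, $1/|\nabla u|$ is integrable. Since $|\nabla\sigma|\lesssim1/|\nabla u|$, we also have $\sigma\in W^{1,1}$. The map $\nabla u$ is a diffeomorphism from a neighbourhood $V$ of a maximum point of $u$ onto a disc $B(0,3c)$. Let $U=\{t\in V:c\le|\nabla u(t)|\le2c\}$.

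Let $\Theta$ be the set of powers of two in $[r^{1/2},1]$. For $k\in H$ and $\theta\in\Theta$ we define a probability density $b_{k,\theta}$ on $\bbT^2$. Put $b_{k,1}=1$. For $\theta<1$, let $\omega$ be the angle in $[0,\pi)$ of the line $\bbR k$, rounded down to a multiple of $\theta$. Put
$$
b_{k,\theta}=\chi_1(|\nabla u|)\,\frac1\theta\,\chi_2\Big(\frac{\arg\nabla u-\omega}\theta\Big)\,|\det\nabla^2u|\quad\text{on }V,\qquad b_{k,\theta}=0\quad\text{elsewhere}.
$$
Here the difference of angles is taken in $(-\pi,\pi]$, and $\chi_1\in C_c^\infty(c,2c)$ and $\chi_2\in C_c^\infty(-1,1)$ are fixed nonnegative functions with $\int\chi_1(a)\,a\dd a=\int\chi_2=1$. A change of variables gives $\int b_{k,\theta}=1$. We have $b_{-k,\theta}=b_{k,\theta}$, and the support of $b_{k,\theta}$ has measure $O(\theta)$ and lies in $U$ if $\theta<1$. On this support,
\begin{equation}\label{eq:window}
|k\cdot\tau|\lesssim\theta|k|\qquad\text{and}\qquad|\nabla^ib_{k,\theta}|\le C_i\,\theta^{-1-i}\quad(i\ge0).
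\end{equation}
Put $\Delta=\lambda r^{-1/2}$, and note that $\Delta/K=\lambda^2r^{1/2}\le\lambda^{-8}$. Parseval's identity and integration by parts give
\begin{equation}\label{eq:windowF}
\sum_q|\hat b_{k,\theta}(q)|^2\lesssim1/\theta,\qquad\text{and}\qquad|\hat b_{k,\theta}(q)|\le C_i\lambda^{-i}\quad\text{for }|q|>\Delta\text{ and every }i .
\end{equation}

Write $k\sim l$ if $0<|k-l|\le\Delta$. For $k\in\Gamma$, let $\theta_k$ be the smallest $\theta\in\Theta$ such that
\begin{equation}\label{eq:width}
|\hat b_{k,\theta}(l-k)|\le1/\lambda\qquad\text{for all }l\in\Gamma\text{ with }l\sim k .
\end{equation}
The value $\theta=1$ always qualifies. Put $b_k=b_{k,\theta_k}$. These windows depend only on $\Gamma$, and $b_{-k}=b_k$.

\medskip
\textbf{Step II: properties of $\Gamma$.} We claim that, with probability $1-O(\lambda^{-2})$,
\begin{align}
\sum_{k\in\Gamma,\ k\sim l}|\hat b_k(l-k)|^2&\lesssim L\lambda^{-2}&&\text{for all }l\in H,\label{eq:a}\\
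\sum_{k\in\Gamma:\ t\in\operatorname{supp}b_k}\theta_k^{-2}&\lesssim Lsr^{-1/2}&&\text{for all }t\in\bbT^2,\label{eq:b}\\
\sum_{k\in\Gamma}\theta_k&\lesssim\lambda^2Lsr^{1/2}.\label{eq:c}
\end{align}

We prove and use \eqref{eq:a} with each summand truncated at $\lambda^{-2}$. By \eqref{eq:width} the truncation changes nothing when $l\in\Gamma$, which is the only case needed below. Fix $l$. The $k$th summand is at most the deterministic number
$$
X_k=\min\Big\{\lambda^{-2},\sum_{\theta\in\Theta}|\hat b_{k,\theta}(l-k)|^2\Big\}.
$$
The lines $\bbR k$ with $k\sim l$ lie within an angle $O(\lambda^2r^{1/2})$ of $\bbR l$. So for each $\theta$, only $O(\lambda^2)$ different windows $b_{k,\theta}$ occur, and \eqref{eq:windowF} gives $\sum_{k\sim l}X_k\lesssim\lambda^2r^{-1/2}$. The sum restricted to $\Gamma$ thus has mean $O(\lambda^{-6})$, and \eqref{eq:bern} gives \eqref{eq:a}.

For \eqref{eq:b}, fix $\theta\in\Theta$, a constant $C$ and a unit vector $e$. Applying \eqref{eq:count} on each of the $O(L)$ dyadic annuli which meet $H$, we find that $\#\{k\in\Gamma:|k\cdot e|\le C\theta|k|\}$ has mean $O(Ls\theta)$. Since $s\theta\geq1$, \eqref{eq:bern} and a $\theta$-net of directions show that this number is $O(Ls\theta)$ for all $\theta$ and $e$ simultaneously. By \eqref{eq:window}, the sum in \eqref{eq:b} is then $\lesssim\sum_{\theta\in\Theta}Ls/\theta\lesssim Lsr^{-1/2}$.

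For \eqref{eq:c}, note that by \eqref{eq:windowF} there are $O(\lambda^2/\theta)$ values of $q$ with $|\hat b_{k,\theta}(q)|>1/\lambda$. Given $k\in\Gamma$, condition \eqref{eq:width} therefore fails with probability $O(\lambda^{-6}r^{1/2}/\theta)$. If $\theta_k\neq\min\Theta$, the condition fails at $\theta_k/2$. Hence
$$
\bbE(\theta_k\mid k\in\Gamma)\lesssim r^{1/2}+L\lambda^{-6}r^{1/2}\lesssim r^{1/2}.
$$
As $\bbE|\Gamma|\lesssim Ls$, Markov's inequality gives \eqref{eq:c}. From now on we fix $\Gamma$ with these three properties, and take expectations over the signs.

\medskip
\textbf{Step III: matching the data.} Put $g^{(0)}=g$. For $j=1,\dots,J$ and $l\in\bbZ^2$, define
$$
w_j=\sum_{k\in\Gamma}\varepsilon_{j,k}\,g^{(j-1)}_k\,e_kb_k,\qquad
g^{(j)}_l=-\sum_{k\in\Gamma,\ k\sim l}\varepsilon_{j,k}\,g^{(j-1)}_k\,\hat b_k(l-k),
$$
and let $w=w_1+\dots+w_J$. By induction $g^{(j)}_{-l}=\overline{g^{(j)}_l}$, so $w$ is real. The sequence $g^{(j-1)}$ is independent of the signs $\varepsilon_{j,k}$. Let $m_j=\max_{k\in\Gamma}|k|\,\nm{g^{(j)}_k}_{(\nu)}$. Then \eqref{eq:khin} and \eqref{eq:a} give $m_j\lesssim\sqrt L\,\lambda^{-1}m_{j-1}$, and so
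\begin{equation}\label{eq:contract}
m_j\lesssim r\lambda^{-j/2}.
\end{equation}
For every $l\in\Omega$ we have
$$
\hat w_j(l)=g^{(j-1)}_l-g^{(j)}_l+\sum_{k\in\Gamma,\ |k-l|>\Delta}\varepsilon_{j,k}\,g_k^{(j-1)}\,\hat b_k(l-k).
$$
For $l\in H$, this holds because $\varepsilon_{j,l}=1$ by \eqref{eq:thin}, and $\hat b_l(0)=1$. For $l\notin H$, it holds because $g^{(j)}$ vanishes on $|l|\le K/2-j\Delta$, so that $g^{(0)}_l=\dots=g^{(J)}_l=0$. Sum over $j$, and use \eqref{eq:contract} and \eqref{eq:windowF} with $i$ large. We obtain
\begin{equation}\label{eq:mismatch}
\bbE\,N\sum_{l\in\Omega}|g_l-\hat w(l)|\lesssim N^3\lambda^{-J/2}+C_iN^5\lambda^{-i}\lesssim r\lambda^{-3}.
\end{equation}

\medskip
\textbf{Step IV: the cost of the ripple.} Let $P_k=e_kb_k/|k|$. Since $\theta_k^{-2}/|k|\lesssim\lambda$, \eqref{eq:window} shows that on the support of $b_k$,
$$
|P_k|\lesssim\lambda r/\theta_k,\qquad|\nabla P_k|\lesssim1/\theta_k,\qquad|\tau\cdot\nabla P_k|\lesssim\lambda .
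$$
Apply \eqref{eq:khin} to each $w_j$, with $m_{j-1}\lesssim r$. By \eqref{eq:b} and \eqref{eq:lambda}, for all $t$,
\begin{equation}\label{eq:small}
\nm{\nabla w(t)}_{(\nu)}\lesssim(Lsr^{3/2})^{1/2}\lesssim\lambda^{-4},\qquad\nm{w(t)}_{(\nu)}\lesssim r\lambda^{-3}.
\end{equation}
The support of $b_k$ has measure $O(\theta_k)$, and only the packets with $\theta_k=1$ are nonzero outside $U$. So \eqref{eq:c} and the integrability of $1/|\nabla u|$ give
\begin{equation}\label{eq:tangent}
\bbE\int_U(\tau\cdot\nabla w)^2+\bbE\int_{\bbT^2\setminus U}\frac{|\nabla w|^2}{|\nabla u|}\lesssim r^2\lambda^2\sum_{k\in\Gamma}\theta_k\lesssim\lambda^4Lsr^{5/2}\lesssim r\lambda^{-3}.
\end{equation}

Let $Q=|\nabla u+\nabla w|-|\nabla u|-\sigma\cdot\nabla w\ge0$. We always have $Q\le2|\nabla w|$ and $Q\le|\nabla w|^2/(2|\nabla u|)$. If $|\nabla w|\le|\nabla u|/2$, then $Q\le(\tau\cdot\nabla w)^2/|\nabla u|$. This follows from $\sqrt{a^2+b^2}\le a+b^2/(2a)$ with $a=|\nabla u|+\sigma\cdot\nabla w$ and $b=\tau\cdot\nabla w$. As $|\nabla u|\ge c$ on $U$, we conclude that
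$$
Q\lesssim(\tau\cdot\nabla w)^2+|\nabla w|^\nu\qquad\text{on }U .
$$
Integrating the linear term by parts,
$$
\tv{u+w}-\tv u\le\int|w|\,|\dv\sigma|+\int Q .
$$
By \eqref{eq:small} and \eqref{eq:tangent}, the right hand side has expectation $\lesssim r\lambda^{-3}+\lambda^{-4\nu}\lesssim r\lambda^{-3}$. Together with \eqref{eq:mismatch} and Markov's inequality, this proves \eqref{eq:goal} with probability $1-O(\lambda^{-2})$. \qed

\subsection{Proof of Theorem \ref{thm:main}(iii)}

In this subsection $\tv\cdot$ denotes the anisotropic total variation. Choose $\kappa$ such that $sr^2\le\lambda^{-10}$ and $\lambda\le rs$. Then $r\le\lambda^{-5}$, and $p_k\lesssim\lambda^{-8}$ on $H$. Use \eqref{eq:thin} with $J=1$. A disc of radius $\lambda$ centred in $H$ contains no pair $\{k,-k\}$, and contains $O(\lambda^{-6})$ points of $\Gamma$ in expectation. So it contains $j$ or more points with probability at most $(C\lambda^{-6})^j$. Hence there is a constant $j_0$ such that, with probability $1-O(1/s)$, no such disc contains more than $j_0$ points, and $|\Gamma|\lesssim Ls$. Fix such a set $\Gamma$.

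Since $\nabla u$ is a local diffeomorphism near a critical point, there are a disc $U$ and $c>0$ such that $|\partial_1u|\ge c$ and $|\partial_2u|\ge c$ on $U$. Fix a real $b\in C_c^\infty(U)$ with $\int b=1$. For $k\in\Gamma$, let
$$
b_k=\prod_{l\in\Gamma,\ 0<|l-k|\le\lambda}\Big(1-\frac{(l-k)\cdot\nabla}{2\pi i\,|l-k|^2}\Big)b .
$$
The product has at most $j_0$ factors, with bounded coefficients. So each derivative of $b_k$ is bounded uniformly in $k$ and $s$. We have $\hat b_k(0)=1$ and $b_{-k}=\overline{b_k}$. Moreover, $\hat b_k(l-k)=0$ for $l\in\Gamma$ with $0<|l-k|\le\lambda$, and $|\hat b_k(q)|\le C_i\lambda^{-i}$ for $|q|>\lambda$ and every $i$.

Let $w=\sum_{k\in\Gamma}\varepsilon_{1,k}\,g_k\,e_kb_k$. Only frequencies $|k|>K/2$ contribute, and these are at distance more than $\lambda$ from $\Omega\setminus H$. Hence $|\hat w(l)-g_l|\lesssim C_iN^2\lambda^{-i}$ for all $l\in\Omega$, which gives the second part of \eqref{eq:goal}. By \eqref{eq:khin}, $\nm{\nabla w(t)}_{(\nu)}\lesssim r\sqrt{Ls}\lesssim\lambda^{-4}$. On $U$, for $j=1,2$,
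$$
|\partial_ju+\partial_jw|\le|\partial_ju|+\operatorname{sgn}(\partial_ju)\,\partial_jw+C|\nabla w|^\nu .
$$
The sign is constant on $U$ and $w$ has compact support in $U$, so the middle term integrates to zero. Thus $\tv{u+w}-\tv u\lesssim\int|\nabla w|^\nu$, and this integral has expectation $O(s^{-2})$. Markov's inequality completes the proof of \eqref{eq:goal}. \qed

\subsection{Proofs of Theorem \ref{thm:correct} and Theorem \ref{thm:lower}}

We use the restricted isometry property of random Fourier matrices \cite[Theorem 12.31]{FR}. If $m\ge Cn\log^4P$ rows of the discrete Fourier matrix of $\bbZ_P^2$ are drawn independently and uniformly, then with probability $1-O(P^{-2})$ the normalized matrix has restricted isometry constant of order $n$ at most $1/2$. Splitting a vector $a$ in its kernel into blocks of $n$ entries of decreasing size then gives $\nm a_{\ell^2}\lesssim n^{-1/2}\nm a_{\ell^1}$.

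\begin{proof}[Proof of Theorem \ref{thm:correct}]
Let $h=\xs-x$, so that $\tv h\le2\tv x$. Let $P=2\lceil1/\rho\rceil+1$. Draw a Poisson number, with mean $s/2$, of independent uniform points from $\{|k|_\infty<P/2\}$. The pairs $\{k,-k\}$ are hit independently, each with probability at most $s/P^2$, and $s/P^2\le p_k$ for $|k|\le1/\rho$. We can therefore couple the draws with $\Omega$ so that each of them lies in $\Omega\cup\{|k|>1/\rho\}$. The Fourier coefficients of $\nabla\rS_\rho h$ vanish on this set. With probability $1-O(1/s)$ there are at least $s/4$ draws.

Apply the kernel inequality, with $n$ of order $s/L^4$, to the values of $\partial_j\rS_\rho h$ on the $P\times P$ grid. (If $s/L^4$ is bounded, use $\nm a_{\ell^2}\le\nm a_{\ell^1}$.) Their $\ell^2$ norm is $P\nm{\partial_j\rS_\rho h}_2$. Their $\ell^1$ norm is $\lesssim P^2\tv h$, because $\psi$ is a Schwartz function and the grid spacing is comparable to $\rho$. So, with probability $1-O(1/s)$,
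$$
\nm{\nabla\rS_\rho h}_2\lesssim\frac{L^2\tv x}{\rho\sqrt s}.
$$
Condition on $\Omega$ and $\xs$, and let $\delta'_k$ be the indicator of $k\in\Omega'$. Then
$$
\rS_\rho(\tilde x-x)=\sum_{\sqrt s<|k|\le1/\rho}(1-\delta'_k/p_k)\,\hat\psi(\rho k)\,\hat h(k)\,e_k .
$$
At each point this sum is centred, with variance $\lesssim\nm{\nabla\rS_\rho h}_2^2/s$. Since $|\hat h(k)|\le\tv h/|k|$, its summands are $\lesssim\tv x/(\rho s)$. Now apply \eqref{eq:bern} on a grid.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $x=\sum_{k\notin\Omega\cup-\Omega}\hat\psi(\rho k)e_k$. For small $c$ we have $\rS_\rho x(0)\ge\#\{|k|\le1/(2\rho)\}-2m\gtrsim\rho^{-2}$. The sum over all $k$ has total variation $O(1/\rho)$. By Parseval's identity, the omitted terms have total variation $O(\sqrt m/\rho)$. So $\tv x\lesssim\sqrt m/\rho$, as required.

(ii) Let $P=\lfloor1/(4\rho)\rfloor$ and $\phi(t)=\prod_{j=1,2}\big(\sin(\pi Pt_j)/(P\sin(\pi t_j))\big)^2$. Then $\rS_\rho\phi=\phi$ and $\tv\phi\lesssim P\nm\phi_1\lesssim\rho$. Also $\phi(0)=1$, and $\phi$ vanishes at the other points of the $P\times P$ grid. For small $c$ we can choose distinct grid points $t_1,\dots,t_{4m}$. Let $x=\sum_iZ_i\,\phi(\cdot-t_i)$, where the $Z_i$ are independent standard Gaussian variables. Then $\rS_\rho x(t_i)=Z_i$ and $\bbE\tv x\lesssim m\rho$.

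The data consist of at most $2m$ real linear functionals of $Z$. Given $\Omega$ and the data, $Z$ is Gaussian, and its covariance is an orthogonal projection of rank at least $2m$. So some $Z_i$ has conditional variance at least $1/2$. It follows that
$$
\bbE\nm{\rS_\rho(\tilde x-x)}_\infty\gtrsim1\gtrsim\frac{\bbE\tv x}{\rho m}.
$$
By Fubini's theorem, the asserted inequality holds for some fixed nonzero value of $Z$.
\end{proof}

\section{Concluding remarks}

On a generic smooth background, and with inverse square sampling, the resolution exponent of total variation minimization is $2/3$ for the isotropic seminorm and $1/2$ for the anisotropic one. The gain over low pass imaging comes from the alignment of the gradient, which estimates based only on gradient sparsity do not register. The loss relative to the exponent $1$ comes from the freedom to hide aliasing in the shading, and it can be repaired with a second set of samples.

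Our statements concern noiseless data and the continuous total variation. They do not cover finite difference discretizations at the pixel scale, or the critical case $\beta=2/3$. We also do not know whether the exponent $3/5$ in Corollary \ref{cor:alpha} is sharp for images in which edges cross shaded regions.

\end{document}
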